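\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathds{1}[#1]}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bp}{\bm{p}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bga}{\bm{\gamma}}
\newcommand{\bde}{\bm{\delta}}

\title{Logistic Regression Robust to Per-feature Distribution Shifts\\ Needs Few Unreliable Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
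\maketitle

\begin{abstract}
Logistic regression models are often deployed on features that shift after training, and practitioners can sometimes say how reliable each feature is. We study the worst case over all label-preserving shifts consistent with this information: categorical feature $\ell$ changes with probability at most $p_\ell$, and each numerical feature moves by a bounded amount on average. This problem is the least conservative calibration of the weighted Wasserstein model of Sun et al.\ (2025) that covers all such shifts. We prove that it has nearly optimal solutions with few unreliable features. Take any data distribution with finite variances, any nonnegative loss that is nonincreasing in the margin, and any $\eta\in(0,1]$. At the price of a factor $1+\eta$ in worst-case loss, every linear model can be pruned to a set $J$ of categorical features with $\sum_{\ell\in J}p_\ell^2=O(\eta^{-2})$, and likewise for numerical features. The bound does not depend on the dimension, the sample size, the number of categories, or the size of the coefficients. It is tight up to a constant for the hinge loss. If each term $p_\ell^2$ is divided by $\log(2/p_\ell)$, one pruned model serves all such losses at once, and it increases the worst-case value of $1-\mathrm{AUC}$ by a factor of at most $(1+\eta)^2$. For nonlinear models on $N$ categorical data points, the single-loss bound grows by a factor $\log N$, which cannot be avoided.
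\end{abstract}

\section{INTRODUCTION}

Predictive models in medicine, social services, and criminal justice have to be read and audited by people. This favors logistic regression, preferably on a short list of features \citep{rudin}. The same models must also survive distribution shifts. A survey question may be reworded or a measurement protocol replaced, so that recorded features change while outcomes do not. These two requirements appear to conflict, since the obvious defense against unreliable features is to average over many of them. \citet{hand} argued, on the other hand, that uncertainty about the deployment distribution erases the small gains of elaborate models. It is natural to ask how many features a robust model needs.

Distributionally robust optimization makes this question precise. \citet{shafieezadeh} introduced Wasserstein logistic regression, and \citet{selvi} and \citet{belbasi} extended it to mixed numerical and categorical features. Our starting point is the work of \citet{sun}. They elicit a \emph{probability of certainty} for each feature and convert these numbers into the weights and radius of a single Wasserstein ball. They evaluate the resulting models by worst-case calibration error and area under the ROC curve (AUC) under simulated shifts. Their theory concerns how to solve the optimization problem. It leaves open what the best model for the elicited information looks like.

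We study that question by giving each feature its own shift budget. Ambiguity sets of this kind were introduced by \citet{chaouach} as multi-transport hyperrectangles, and \citet{liu} study a similar adversary in mean estimation. For numerical features, separate budgets are known to produce the lasso penalty and to encourage sparsity \citep{xu}. For categorical features, the damage that a shift can do depends on the individual, and the adversary chooses whom to attack with each feature after seeing the model.

The closest sparsification results rest on Maurey's sampling argument \citep{pisier}. They approximate a model of bounded $\ell_1$ norm up to an additive error, either for a Lipschitz or smooth loss \citep{ssz} or for classification with a margin \citep{schapire}. Margins also underlie the robust halfspace learner of \citet{dkm} for $\ell_\infty$ perturbations. Halfspaces with arbitrary coefficients have simple approximations under the uniform distribution on the cube \citep{servedio,ds}. \citet{semenova} relate noise to the success of simple models through the size of the set of near-optimal models. To our knowledge, no earlier result bounds the number of features needed under categorical shifts for arbitrary data, arbitrary coefficients, and discontinuous criteria such as AUC.

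We prove such a bound and show that its order is exact. Our contributions are as follows.
\begin{itemize}
\item \emph{Calibration.} For the log-loss on a dataset, the per-feature problem is the model of \citet{sun} with the best weights and radius that cover the elicited shifts (Theorem~\ref{thm:cal}).

\item \emph{Sparsity.} Our main result is that every linear model can be pruned until the squared unreliabilities of its features sum to $O(\eta^{-2})$, at a cost of $1+\eta$ in a given monotone worst-case loss. Up to a logarithm of the shift probabilities, one pruned model handles all monotone losses and AUC together (Theorem~\ref{thm:main}). A version with a small failure probability holds when categorical features shift independently (Theorem~\ref{thm:ind}).

\item \emph{Computation.} Consider categorical data with boundedly many levels, and with shift and class probabilities bounded below. The best worst-case AUC of a linear model can then be attained to any fixed accuracy in polynomial time, from a sample of size logarithmic in the number of features (Corollary~\ref{cor:auc}).

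\item \emph{Optimality.} The order $\eta^{-2}$ is necessary for the hinge loss, for every vector of shift probabilities with entries at most $1/16$ and squared norm at least $\eta^{-2}$ (Theorem~\ref{thm:lb}). For nonlinear models on $N$ categorical data points, an extra factor $\log N$ is sufficient and, in general, necessary (Theorem~\ref{thm:nl}).
\end{itemize}

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and $\ind{\cdot}$ for an indicator. The index $j$ always refers to a numerical feature and $\ell$ to a categorical one. The letter $C$ denotes an absolute constant. Proofs not given in the text are in Appendix~\ref{app}.

\section{DISTRIBUTIONALLY ROBUST OPTIMIZATION FORMULATION}

\subsection{Shifts and Worst-Case Performance}

A data point $\bxi=(\bx,\bz,y)$ has numerical features $\bx\in\R^n$, categorical features $\bz\in\cC=\cC_1\times\dots\times\cC_m$ with each $\cC_\ell$ finite, and a label $y\in\{-1,+1\}$. Its distribution $P$ may be a population or an empirical distribution. We assume only that both labels occur and that each $x_j$ has a finite standard deviation $\sigma_j$. A \emph{score} is a measurable function $s:\R^n\times\cC\to\R$. It is \emph{linear} if
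\[
s(\bx,\bz)=\beta_0+\sum_{j\in[n]}\beta_jx_j+\sum_{\ell\in[m]}f_\ell(z_\ell)
\]
for some functions $f_\ell:\cC_\ell\to\R$. These are the logits of logistic regression with one-hot encoding.

\begin{definition}[Shift]
\textnormal{A $(\bb,\bp)$-shift is a random point $\bxi'=(\bx',\bz',y)$, jointly distributed with $\bxi\sim P$ and having the same label, such that}
\[
\E|x'_j-x_j|\le b_j\quad\forall j\in[n],\qquad \PP(z'_\ell\ne z_\ell)\le p_\ell\quad\forall\ell\in[m].
\]
\end{definition}

Throughout, we fix budgets $b_j>0$ and $p_\ell\in(0,1]$. In the terms of \citet{sun}, $1-p_\ell$ is the probability of certainty and $b_j$ is the scale of the Laplace perturbation. Their stochastic perturbation is one $(\bb,\bp)$-shift. The definition also admits every other choice of replacement values, and any dependence on the other features and the label.

A \emph{monotone loss} is a nonincreasing function $\phi:\R\to[0,\infty)$ of the margin $y\,s$. The log-loss, the Brier score, the hinge loss, and the misclassification loss are examples. The worst-case loss and the worst-case ranking error of a score are
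\[
R_\phi(s)=\sup_{\bxi'}\ \E\,\phi\big(y\,s(\bx',\bz')\big),\qquad
R_{\rm rank}(s)=\sup_{\bxi'}\ \big(1-\mathrm{AUC}(s;\bxi')\big),
\]
where both suprema range over $(\bb,\bp)$-shifts. Here $\mathrm{AUC}(s;\bxi')$ is the probability that a shifted positive outscores an independent shifted negative, with ties counted as one half.

\begin{lem}\label{lem:price}
Multiplying all budgets by $t\ge1$ multiplies $R_\phi(s)$ by at most $t$ and $R_{\rm rank}(s)$ by at most $t^2$. If $R_\phi(s)<\infty$, there are prices $\bga\ge\bm0$ and $\bde\ge\bm0$ with $\bga^\top\bb+\bde^\top\bp\le R_\phi(s)$ such that every $(\bb',\bp')$-shift gives $s$ an expected loss of at most
\[
R_\phi(s)+\bga^\top(\bb'-\bb)+\bde^\top(\bp'-\bp).
\]
\end{lem}

\begin{proof}
A $(t\bb,t\bp)$-shift that is applied only with probability $1/t$ is a $(\bb,\bp)$-shift, which proves the first claim. Mixing shifts shows that the worst-case loss is concave in the budgets. It is also nondecreasing, and by the first claim it is finite everywhere. Take a supergradient at $(\bb,\bp)$. Evaluating the supergradient inequality at zero budgets gives the bound on $\bga^\top\bb+\bde^\top\bp$.
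\end{proof}

\subsection{The Load of a Model}

The unreliability of categorical feature $\ell$ is $p_\ell$, and that of numerical feature $j$ is $\bar p_j=b_j/\max\{b_j,\sigma_j\}$. A score \emph{uses} a feature if it depends on it.

\begin{definition}[Load]
\textnormal{The load and the discounted load of a score are}
\[
U(s)=\sum_{j\textnormal{ used}}\bar p_j^{\,2}+\sum_{\ell\textnormal{ used}}p_\ell^2,\qquad
\widetilde U(s)=\sum_{j\textnormal{ used}}\bar p_j^{\,2}+\sum_{\ell\textnormal{ used}}\frac{p_\ell^2}{\log_2(2/p_\ell)}.
\]
\end{definition}

For every $p\in(0,1]$, a score uses at most $U(s)/p^2$ features of unreliability $p$ or more. Their number is also at most $\widetilde U(s)\log_2(2/p)/p^2$.

\section{PARAMETER CALIBRATION}

The ambiguity set of \citet{sun} is a Wasserstein ball of radius $\epsilon$ around the empirical distribution. Labels are fixed, and the transport cost is
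\[
\sum_j\gamma_j|x_j-x_j'|+\sum_\ell\delta_\ell\ind{z_\ell\ne z'_\ell}
\]
with positive weights. We call a calibration $(\bga,\bde,\epsilon)$ \emph{safe} if the ball contains the law of every $(\bb,\bp)$-shift. The following statement specializes the duality of \citet{chaouach} and connects their setting to this ball.

\begin{theorem}[Best Safe Calibration]\label{thm:cal}
Let $P$ be the empirical distribution of $\{(\bx^i,\bz^i,y^i)\}_{i\in[N]}$ and let $\phi(t)=\log(1+e^{-t})$. For every linear score $s$, the infimum over safe calibrations of its worst-case loss on the ball equals $R_\phi(s)$. It also equals
\begin{equation}\label{eq:convex}
\begin{array}{cl}
\displaystyle\min_{\bde\ge\bm0,\ \bm r}&\displaystyle\sum_jb_j|\beta_j|+\sum_\ell p_\ell\delta_\ell+\frac1N\sum_ir_i\\[4mm]
\textnormal{s.t.}&\displaystyle\phi\big(y^is(\bx^i,\bz)\big)-\sum_\ell\delta_\ell\ind{z_\ell\ne z^i_\ell}\le r_i\quad\forall i\in[N],\ \bz\in\cC,
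\end{array}
\end{equation}
and this problem is jointly convex in $(\bde,\bm r)$ and the coefficients of $s$.
\end{theorem}

The best weights depend on the data. To see why this matters, take $m$ binary features with a common $p\le1/2$ and $mp\ge1/2$. A calibration that is safe for every dataset has $\epsilon\ge p\sum_\ell\delta_\ell\ge\min_\ell\delta_\ell/2$. Consider two points with opposite labels that differ only in the cheapest feature. Within the ball their features can be made equal, so no loss below $\log2$ is certified. Yet $\inf_sR_\phi(s)$ is at most the binary entropy of $p$.

\section{SPARSE ROBUST MODELS}

\subsection{Arbitrary Shifts}

\begin{theorem}[Sparsification]\label{thm:main}
Let $s$ be a linear score and let $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] For every monotone loss $\phi$ there is a linear score $s'$ with
\[
U(s')\le C\eta^{-2}\qquad\text{and}\qquad R_\phi(s')\le(1+\eta)R_\phi(s).
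\]
\item[(b)] There is a linear score $s'$ with $\widetilde U(s')\le2020\,\eta^{-2}$ and the following property. Every $(\bb,\bp)$-shift $\bxi'$ can be coupled with a $((1+\eta)\bb,(1+\eta)\bp)$-shift $\bxi''$ such that
\begin{equation}\label{eq:dom}
y\,s(\bx'',\bz'')\le y\,s'(\bx',\bz')\quad\text{almost surely.}
\end{equation}
Consequently, $R_{\rm rank}(s')\le(1+\eta)^2R_{\rm rank}(s)$, and $R_\phi(s')\le(1+\eta)R_\phi(s)$ for all monotone losses simultaneously.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:dom} compares the two models individual by individual. Whatever a shift does to the pruned model, a slightly larger shift does at least as much harm to every individual under the original one. If all unreliabilities are bounded below by a constant, both parts give $O(\eta^{-2})$ features, however many are available.

\subsection{Independent Shifts}

The perturbations of \citet{sun} are independent across features. Sparsity persists under independence, provided that the replacement values are unknown and may depend on the label. Call a shift \emph{independent with rates $\bp$} if, conditionally on $(\bz,y)$, the coordinates of $\bz'$ are independent and coordinate $\ell$ changes with probability at most $p_\ell$.

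\begin{theorem}[Independent Shifts]\label{thm:ind}
Let $n=0$, $\eta\in(0,1]$, and $\tau\in(0,1/2]$. For every linear score $s$ there is a linear score $s'$ with $U(s')\le C\eta^{-2}\log(1/\tau)$ and the following property. Every independent shift with rates $\bp$ can be coupled with an independent shift with rates $(1+\eta)\bp$ so that the inequality in \eqref{eq:dom} holds with probability at least $1-\tau$.
\end{theorem}

\section{SOLUTION METHODS}

\subsection{Pruning by Shrinking and Sampling}

Discard the features that $s$ does not use. After adjusting the intercept, we can write
\[
s=\beta_0+G(\bx)+F(\bz),\qquad G(\bx)=\sum_j\beta_j(x_j-\E x_j),\qquad F(\bz)=\sum_\ell f_\ell(z_\ell),
\]
where $f_\ell$ has maximum $w_\ell/2>0$ and minimum $-w_\ell/2$. Algorithm~\ref{alg} returns a score as in Theorem~\ref{thm:main}(b) with probability at least $1/4$. Apart from the means and variances of the numerical features, it needs no data.

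\begin{algorithm}[ht]
\caption{Pruning a Linear Score.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input}: a linear score $s$, budgets $(\bb,\bp)$, and $\eta\in(0,1]$.
\State Set $K=441$, $q_\ell=\eta p_\ell$, and $B=\sum_j|\beta_j|b_j$.
\If{$\sum_\ell q_\ell\le K$}
\State Set $v_\ell=w_\ell$ and $\pi_\ell=1$ for all $\ell$.
\Else
\State Find $\Lambda>0$ with $\sum_\ell q_\ell\min\{w_\ell,\Lambda\}=K\Lambda$.\label{line:scale}
\State Set $v_\ell=w_\ell-q_\ell\min\{w_\ell,\Lambda\}$ and $\pi_\ell=\min\{1,\ w_\ell\log_2(2/p_\ell)/(q_\ell\Lambda)\}$.\label{line:pi}
\EndIf
\State Set $\pi_j=\min\{1,\ 64|\beta_j|b_j/(\eta^2\bar p_j^{\,2}B)\}$ for all $j$.
\State Independently for each feature, set $\theta=1/\pi$ with probability $\pi$, and $\theta=0$ otherwise.
\State Set $G_\theta(\bx)=\sum_j\theta_j\beta_j(x_j-\E x_j)$ and $F_\theta(\bz)=\sum_\ell\theta_\ell(v_\ell/w_\ell)f_\ell(z_\ell)$.
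\Statex \textbf{return} $s'=\beta_0+G_\theta+F_\theta$.
\end{algorithmic}
\end{algorithm}

The scale in line~\ref{line:scale} exists because $\sum_\ell q_\ell\min\{w_\ell/\Lambda,1\}$ decreases continuously from $\sum_\ell q_\ell$ to $0$. It plays the role of the critical index of \citet{servedio}: large coefficients are kept and small ones are sampled. The shrinkage from $w_\ell$ to $v_\ell$ creates a margin at every point, whether or not the data have one.

\begin{lem}[Margin]\label{lem:margin}
Suppose $\sum_\ell q_\ell>K$. For every $(\bz,y)$ there is a random $\bz^-\in\cC$ with $\PP(z^-_\ell\ne z_\ell)\le q_\ell$ for all $\ell$ and, surely,
\[
yF(\bz^-)\le y\sum_\ell\frac{v_\ell}{w_\ell}f_\ell(z_\ell)-\Big(\frac K2-1\Big)\Lambda.
\]
\end{lem}

The sampling error at a fixed point has order $\sqrt K\Lambda$, which this margin absorbs. The main difficulty is that the adversary sees the sample, and changing a retained feature has a magnified effect. We describe all attacks through a duality condition of the max-flow min-cut type. We then show that sampling nearly preserves all inequalities of this condition at once.

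\subsection{Optimizing Worst-Case AUC}

\begin{corollary}\label{cor:auc}
Fix an integer $k$ and $p_0,\tau\in(0,1/2]$. Suppose that $n=0$, that $|\cC_\ell|\le k$ and $p_\ell\ge p_0$ for all $\ell$, and that each label has probability at least $p_0$. Let $T=\lceil C\log(2/p_0)/(p_0\tau)^2\rceil$. There is an algorithm that draws $O(\log m)$ samples from $P$, runs in time $O(m^{T+1})$, and with probability at least $0.9$ returns a linear score on at most $T$ features whose worst-case ranking error is within $\tau$ of the infimum over all linear scores. The same holds for worst-case misclassification. The implied constants depend on $k$, $p_0$, and $\tau$.
\end{corollary}

Without shifts, the corresponding misclassification problem needs $\Omega(m)$ samples, and finding such a linear classifier is NP-hard \citep{gr}.

\section{LOWER BOUNDS AND LIMITATIONS}

\subsection{Optimality of the Load Bound}

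The next result holds for any sufficiently long list of small shift probabilities. It shows that the squares in the definition of the load are the right weights.

\begin{theorem}[Lower Bound]\label{thm:lb}
Let $p_\ell\in(0,1/16]$ and $S=\sum_\ell p_\ell^2\ge1$, and let $\phi(t)=(1-t)_+$. There is a distribution on $m$ binary features for which some linear score $s$ and every score $g$, linear or not, satisfy
\[
R_\phi(s)\le\frac14+\frac1{16\sqrt S},\qquad R_\phi(g)\ge\frac14+\frac1{768\sqrt{U(g)+2}}.
\]
In particular, if $\eta\in(0,1]$, $S\ge\eta^{-2}$, and $R_\phi(g)\le(1+\eta)R_\phi(s)$, then $U(g)\ge(288\eta)^{-2}-2$.
\end{theorem}

\subsection{Nonlinear Models}

Linearity is what makes Theorem~\ref{thm:main} independent of the size of the dataset.

\begin{theorem}[Nonlinear Scores]\label{thm:nl}
Let $n=0$ and let $P$ be supported on $N$ points. For every score $g$, monotone loss $\phi$, and $\eta\in(0,1]$, there is a score $g'$ with $U(g')\le C\eta^{-2}\log N$ and $R_\phi(g')\le(1+\eta)R_\phi(g)$. There are instances with arbitrarily large $N$ on which load $\Omega(\log N)$ is necessary, even for $\eta=1$.
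\end{theorem}

\subsection{Scope}

Theorem~\ref{thm:main} needs separate budgets. Take balanced labels and $z_\ell=y$ for all $\ell$, with a single ball of unit weights and radius $pm$. The average of the features has worst-case hinge loss at most $2p$. Every score on at most $pm$ features has worst-case hinge loss at least $1$. A fixed Wasserstein ball can therefore force dense models.

Our constants are large, so the bounds do not restrict models with a few dozen features, and Corollary~\ref{cor:auc} is not a practical algorithm. Calibration error is not monotone in the margins and is not covered, although the log-loss and the Brier score are. We do not know whether the logarithm in Theorem~\ref{thm:main}(b) is necessary.

\appendix
\section{PROOFS}\label{app}

\subsection{Proof of Theorem \ref{thm:cal}}

Let $V$ be the value of \eqref{eq:convex}, let $I$ be the infimum over safe calibrations, and let $B=\sum_jb_j|\beta_j|$. The definition of safety gives $R_\phi(s)\le I$.

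Take an optimal $(\bde,\bm r)$ in \eqref{eq:convex} and any $t>0$. The weights $|\beta_j|+t$ and $\delta_\ell+t$ are safe with the radius
\[
\epsilon=\sum_j(|\beta_j|+t)b_j+\sum_\ell(\delta_\ell+t)p_\ell.
\]
Since $\phi$ is $1$-Lipschitz, the loss at any point with label $y^i$ is at most $r_i$ plus the transport cost from point $i$. The worst-case loss on the ball is therefore at most $\epsilon+\frac1N\sum_ir_i$. Letting $t\to0$ gives $I\le V$.

By linear programming duality, $V-B$ is the largest loss under a shift that leaves $\bx$ fixed. Take such a shift. Independently, with probability $t$, also move each $x_j$ by $-y\operatorname{sign}(\beta_j)b_j/t$. This respects the budgets and lowers the margin by $B/t$ on that event. Since $\phi(u)\ge-u$, letting $t\to0$ gives $R_\phi(s)\ge V$. Joint convexity follows from the convexity of $\phi$. \qed

\subsection{Proof of Lemma \ref{lem:margin}}

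For a fixed label $y$, define the \emph{credit} of feature $\ell$ by $c_\ell(\bz)=\frac12+yf_\ell(z_\ell)/w_\ell\in[0,1]$. Then
\[
yF(\bz)=\sum_\ell w_\ell\big(c_\ell(\bz)-\tfrac12\big),\qquad yF_\theta(\bz)=\sum_\ell\theta_\ell v_\ell\big(c_\ell(\bz)-\tfrac12\big).
\]
To \emph{erase} a feature is to give it a value of credit $0$. We write $c_\ell$ for the credit at the unshifted point, and we put $u_\ell=\min\{w_\ell,\Lambda\}$. Thus $v_\ell=w_\ell-q_\ell u_\ell\in[0,w_\ell]$ and $\sum_\ell q_\ell u_\ell=K\Lambda$. We need a standard rounding fact.

\begin{lem}\label{lem:round}
For $\bm h\in[0,\Lambda]^m$ and $\ba\in[0,1]^m$, there is a random set $A\subseteq[m]$ with $\PP(\ell\in A)=a_\ell$ and, surely, $\sum_{\ell\in A}h_\ell\ge\ba^\top\bm h-\Lambda$.
\end{lem}

\begin{proof}
Write $\ba$ as the mean of a random vertex of $\{\ba'\in[0,1]^m:\bm h^\top\ba'=\bm h^\top\ba\}$. A vertex has at most one fractional coordinate. Round that coordinate at random, preserving its mean.
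\end{proof}

To prove Lemma~\ref{lem:margin}, apply Lemma~\ref{lem:round} with $h_\ell=u_\ell c_\ell$ and $a_\ell=q_\ell$, and erase the features in $A$. Since $w_\ell\ge u_\ell$,
\[
yF(\bz^-)\le\sum_\ell w_\ell\big(c_\ell-\tfrac12\big)-\sum_\ell q_\ell u_\ell c_\ell+\Lambda
=\sum_\ell v_\ell\big(c_\ell-\tfrac12\big)-\frac{K\Lambda}2+\Lambda .
\]
This is the claimed inequality. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Given a shift $\bxi'$, we construct $\bx''$ and $\bz''$ separately so that $yG(\bx'')\le yG_\theta(\bx')$ and $yF(\bz'')\le yF_\theta(\bz')$. The numerical part is Maurey's argument.

\begin{lem}\label{lem:num}
With probability at least $1/2$, the numerical features retained by Algorithm~\ref{alg} have load at most $256\eta^{-2}$ and the following holds. For every $(\bb,\bp)$-shift there is an $\bx''$ with $\E|x''_j-x_j|\le(1+\eta)b_j$ for all $j$ and $yG(\bx'')\le yG_\theta(\bx')$.
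\end{lem}

\begin{proof}
We may assume $B>0$. The expected load is $\sum_j\pi_j\bar p_j^{\,2}\le64\eta^{-2}$. Moreover,
\[
\sum_{j:\pi_j<1}\frac{\beta_j^2\max\{b_j,\sigma_j\}^2}{\pi_j}\le\Big(\frac{\eta B}8\Big)^2 .
\]
By independence and the Cauchy--Schwarz inequality, the quantity
\[
\E_P|G_\theta(\bx)-G(\bx)|+\Big|\sum_j(\theta_j-1)|\beta_j|b_j\Big|
\]
has mean at most $\eta B/4$ over $\theta$. By Markov's inequality, with probability at least $1/2$ it is at most $\eta B$ and the load is at most $256\eta^{-2}$. Given a shift, set
\[
D=|G_\theta(\bx)-G(\bx)|+\sum_j\theta_j|\beta_j||x'_j-x_j|,\qquad x''_j=x_j-y\operatorname{sign}(\beta_j)\,b_jD/B.
\]
Then $\E D\le(1+\eta)B$ and $yG(\bx'')=yG(\bx)-D\le yG_\theta(\bx')$.
\end{proof}

We turn to the categorical features. If $\sum_\ell q_\ell\le K$, their total load is at most $K\eta^{-2}$, and we keep $F$ and take $\bz''=\bz'$. Assume from now on that $\sum_\ell q_\ell>K$.

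The two parts of the theorem use different probabilities $\pi_\ell$. In both, call $\ell$ \emph{light} if $\pi_\ell<1$, let $\cL$ be the set of light features, and put $\zeta_\ell=(1-\theta_\ell)v_\ell$. In both, light features satisfy $w_\ell/\pi_\ell\le q_\ell\Lambda$. Hence $w_\ell=u_\ell\le\Lambda$ for $\ell\in\cL$, and
\[
\sum_\ell\E\zeta_\ell^2\le\sum_{\ell\in\cL}w_\ell^2/\pi_\ell\le K\Lambda^2=(21\Lambda)^2.
\]
By Chebyshev's inequality, with probability at least $15/16$,
\begin{equation}\label{eq:intercept}
\Big|\sum_\ell\zeta_\ell\Big|\le84\Lambda.
\end{equation}
The next lemma shows that it suffices to imitate an attack approximately and with fractional erasures.

\begin{lem}\label{lem:finish}
Assume \eqref{eq:intercept}. Fix $(\bz,y,\bz')$ and $\ba\in[0,1]^\cL$ with
\begin{equation}\label{eq:frac}
\sum_{\ell\in\cL}v_\ell c_\ell(1-a_\ell)\le\sum_{\ell\in\cL}\theta_\ell v_\ell c_\ell\ind{z'_\ell=z_\ell}+168\Lambda.
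\end{equation}
Then there is a random $\bz''$ with $yF(\bz'')\le yF_\theta(\bz')$ surely. The probability that $z''_\ell\ne z_\ell$ is at most $a_\ell+q_\ell$ for $\ell\in\cL$, and at most $\ind{z'_\ell\ne z_\ell}+q_\ell$ otherwise.
\end{lem}

\begin{proof}
Let $\bz^\circ$ agree with $\bz'$ outside $\cL$. On $\cL$, start from $\bz$ and erase the set given by Lemma~\ref{lem:round} for $h_\ell=v_\ell c_\ell$ and $\ba$. Since credits are nonnegative,
\[
\sum_\ell v_\ell c_\ell(\bz^\circ)\le\sum_\ell\theta_\ell v_\ell c_\ell(\bz')+169\Lambda.
\]
Together with \eqref{eq:intercept}, this gives $\sum_\ell v_\ell(c_\ell(\bz^\circ)-\frac12)\le yF_\theta(\bz')+211\Lambda$. Obtain $\bz''$ by applying Lemma~\ref{lem:margin} at $\bz^\circ$. The claim follows because $K/2-1>211$.
\end{proof}

\subsubsection*{Part (b)}

Use the probabilities in line~\ref{line:pi}. Then
\[
\sum_\ell\frac{\pi_\ell q_\ell^2}{\log_2(2/p_\ell)}\le\sum_\ell q_\ell\min\{1,w_\ell/\Lambda\}=K.
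\]
So with probability at least $3/4$, the retained categorical features have discounted load at most $4K\eta^{-2}$. The central step is the following uniform estimate.

\begin{lem}\label{lem:uniform}
With probability at least $0.9$ over $\theta$, every $[0,\infty]$-valued random variable $H$ that is jointly distributed with $(\bz,y)\sim P$ satisfies
\begin{equation}\label{eq:uniform}
\sum_{\ell\in\cL}\zeta_\ell\big(\PP(c_\ell>H)-p_\ell\big)_+\le168\Lambda\,\PP(H<1).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal X$ be the set of vectors $(\bm\chi,\alpha)$ with $\chi_\ell=\PP(c_\ell>H)$ and $\alpha=\PP(H<1)$ for some $H$. This set does not depend on $\theta$. It contains the origin, and its elements satisfy $\chi_\ell\le\alpha$. For $i\ge1$, define $\cL_i=\{\ell\in\cL:p_\ell<2^{1-i}\}$ and
\[
Z_i=\sup_{(\bm\chi,\alpha)\in\mathcal X}\Big[\sum_{\ell\in\cL_i}\zeta_\ell(\chi_\ell-p_\ell)_+-84\Lambda\alpha\Big]\ge0.
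\]
Inequality \eqref{eq:uniform} is trivial when $\alpha=0$. If it fails with $\alpha\in(2^{-i},2^{1-i}]$, then only features in $\cL_i$ contribute to it, so $Z_i>84\Lambda2^{-i}$.

Let $\zeta'$ be an independent copy of $\zeta$ and put $\Delta_\ell=\zeta_\ell-\zeta'_\ell$. We claim that
\begin{equation}\label{eq:contract}
\E Z_i\le\E\sup_{\mathcal X}\Big[\sum_{\ell\in\cL_i}\Delta_\ell(\chi_\ell-p_\ell)_+-84\Lambda\alpha\Big]
\le\E\sup_{\mathcal X}\Big[\sum_{\ell\in\cL_i}\Delta_\ell\chi_\ell-84\Lambda\alpha\Big].
\end{equation}
The first inequality is Jensen's. The second is the contraction argument of \citet{lt}, applied to one coordinate at a time. Condition on everything except the sign of $\Delta_\ell$, and let $A$ denote the other terms in the bracket, viewed as a function on $\mathcal X$. The average over the sign is half the supremum, over two elements of $\mathcal X$, of
\[
A+\tilde A+|\Delta_\ell|\big((\chi_\ell-p_\ell)_+-(\tilde\chi_\ell-p_\ell)_+\big).
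\]
The last difference is at most $|\chi_\ell-\tilde\chi_\ell|$, and the absolute value can be dropped by exchanging the two elements. The result is the same average with $\chi_\ell$ in place of $(\chi_\ell-p_\ell)_+$.

The last bracket in \eqref{eq:contract} is linear, so $H$ can be optimized separately for each $(\bz,y)$. Its supremum is therefore at most $\E_P(W(\bz,y)-84\Lambda)_+$. Here $W(\bz,y)$ is the largest partial sum of the $\Delta_\ell$, $\ell\in\cL_i$, taken in order of decreasing credit.

For $\ell\in\cL_i$ we have $\log_2(2/p_\ell)>i$. Hence $|\zeta_\ell|\le w_\ell/\pi_\ell\le q_\ell\Lambda/i$ and $\sum_{\ell\in\cL_i}\E\zeta_\ell^2\le K\Lambda^2/i$. Put $\mu=i/(21\Lambda)$. The bound $e^t\le1+t+t^2$ for $|t|\le1$ gives
\[
\E\exp\Big(\mu\sum_{\ell\in\cL_i}\Delta_\ell\Big)\le\exp(2\mu^2K\Lambda^2/i)=e^{2i}.
\]
For each fixed $(\bz,y)$, Doob's maximal inequality now gives $\PP(W(\bz,y)>r)\le e^{2i-\mu r}$. Integrating over $r\ge84\Lambda$ yields $\E Z_i\le21\Lambda e^{-2i}/i$. By Markov's inequality, the failure probability is at most
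\[
\sum_{i\ge1}\frac{(2/e^2)^i}{4i}<0.1.\qedhere
\]
\end{proof}

With probability more than $1/2$, the load bound, \eqref{eq:intercept}, and \eqref{eq:uniform} all hold. Fix such a $\theta$ and any $(\bb,\bp)$-shift. On the finite probability space of triples $(\bz,y,\bz')$, we seek functions $a_\ell\in[0,1]$ with $\E a_\ell\le p_\ell$ that satisfy \eqref{eq:frac} everywhere.

Suppose that there are none. By linear programming duality, there is a function $\psi\ge0$ on this space with
\begin{equation}\label{eq:farkas}
\sum_{\ell\in\cL}v_\ell\Gamma_\ell>\sum_{\ell\in\cL}\theta_\ell v_\ell\,\E\big[\psi c_\ell\ind{z'_\ell=z_\ell}\big]+168\Lambda\,\E\psi,
\end{equation}
where
\[
\Gamma_\ell=\min_{0\le a\le1,\ \E a\le p_\ell}\E[\psi c_\ell(1-a)]=\int_0^\infty\big(\PP(\psi c_\ell>t)-p_\ell\big)_+\,\mathrm dt.
\]
The last equality holds because the minimizer removes mass $p_\ell$ from the largest values of $\psi c_\ell$. The choice $a=\ind{z'_\ell\ne z_\ell}$ is feasible in this minimum, so \eqref{eq:farkas} implies
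\[
\sum_{\ell\in\cL}\zeta_\ell\Gamma_\ell>168\Lambda\,\E\psi.
\]
Now apply \eqref{eq:uniform} with $H=t/\psi$, and note that $\PP(H<1)=\PP(\psi>t)$. Integrating over $t>0$ gives the opposite inequality, which is a contradiction.

The functions $a_\ell$ therefore exist. Lemma~\ref{lem:finish} turns them into a $\bz''$ with $\PP(z''_\ell\ne z_\ell)\le p_\ell+q_\ell$ for all $\ell$. Together with Lemma~\ref{lem:num}, this proves \eqref{eq:dom}, with
\[
\widetilde U(s')\le(4K+256)\eta^{-2}=2020\,\eta^{-2}.
\]
The numerical and categorical samples are independent, so both succeed with probability at least $1/4$. Finally, \eqref{eq:dom} implies that every monotone loss and the ranking error of $s'$ under $\bxi'$ are at most those of $s$ under $\bxi''$. Lemma~\ref{lem:price} gives the stated factors.

\subsubsection*{Part (a)}

We may assume $R_\phi(s)<\infty$. Take the prices $(\bga,\bde)$ of Lemma~\ref{lem:price} and put $M=\sum_\ell\delta_\ell q_\ell=\eta\,\bde^\top\bp$. The imitating shift now only has to respect one priced budget. Sample with the probabilities
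\[
\pi_\ell=\min\Big\{1,\ \frac{w_\ell}{q_\ell\Lambda}+\frac{\delta_\ell}{q_\ell M}\Big\},
\]
omitting the second fraction if $M=0$. Then $\sum_\ell\pi_\ell q_\ell^2\le K+1$ and $\sum_{\ell\in\cL}\delta_\ell^2/\pi_\ell\le M^2$.

For each $(\bz,y)$, order $\cL$ by decreasing $v_\ell c_\ell/\delta_\ell$, with features of zero price first. Call $\ba\in[0,1]^\cL$ \emph{greedy} if it has the form $(1,\dots,1,a,0,\dots,0)$ in this order. Let
\[
D(\bz,y)=\max_{\ba\text{ greedy}}\ \sum_{\ell\in\cL}(1-\theta_\ell)\delta_\ell a_\ell .
\]
Doob's $L^2$ inequality gives $\E_\theta D(\bz,y)\le2M$. Next, let $t^*(\bz,y)$ be the least $t\ge0$ such that
\begin{equation}\label{eq:ville}
\sum_{\ell\in\cL}(1-a_\ell)Y_\ell(t)\le\Lambda\quad\text{for all greedy }\ba,\qquad\text{where }Y_\ell(t)=v_\ell c_\ell\big((1-tq_\ell)_+-\theta_\ell\big).
\end{equation}
The left side is continuous and nonincreasing in $t$, and it is eventually nonpositive, so $t^*$ is well defined.

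Fix $t>0$ and put $\mu=2t/\Lambda$. We claim that $\E e^{\mu Y_\ell(t)}\le1$. This is clear if $tq_\ell\ge1$. Otherwise, use $e^{-r}\le1-r+r^2/2$ for $r\ge0$ together with $v_\ell/\pi_\ell\le q_\ell\Lambda$ to get
\[
\E e^{-\mu v_\ell c_\ell\theta_\ell}\le\exp\Big(-\mu v_\ell c_\ell+\frac{\mu^2v_\ell^2c_\ell^2}{2\pi_\ell}\Big)\le\exp\big(-\mu v_\ell c_\ell(1-tq_\ell)\big).
\]
Each sum in \eqref{eq:ville} is a convex combination of two suffix sums of the $Y_\ell(t)$. The maximal inequality for nonnegative supermartingales gives $\PP_\theta(t^*>t)\le e^{-2t}$, and hence $\E_\theta t^*\le1/2$. We also have $\E_\theta|\sum_\ell(\theta_\ell-1)\delta_\ell p_\ell|\le M$.

By Markov's inequality, some $\theta$ satisfies \eqref{eq:intercept}, retains categorical load at most $4(K+1)\eta^{-2}$, and has
\begin{equation}\label{eq:price}
\E_PD+M\,\E_Pt^*+\Big|\sum_\ell(\theta_\ell-1)\delta_\ell p_\ell\Big|\le14M.
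\end{equation}
Fix this $\theta$ and a $(\bb,\bp)$-shift. Given $(\bz,y,\bz')$, consider the fractional knapsack problem on $\cL$ with values $\theta_\ell v_\ell c_\ell$, sizes $\theta_\ell\delta_\ell$, and capacity $\sum_{\ell\in\cL}\theta_\ell\delta_\ell\ind{z'_\ell\ne z_\ell}$. Sampling does not change the ratios of the retained items, so a greedy vector $\ba$ is optimal. Comparing it with the set of changed features gives
\[
\sum_{\ell\in\cL}\theta_\ell v_\ell c_\ell(1-a_\ell)\le\sum_{\ell\in\cL}\theta_\ell v_\ell c_\ell\ind{z'_\ell=z_\ell}.
\]
Put $\bar a_\ell=1-(1-a_\ell)(1-t^*q_\ell)_+\le a_\ell+t^*q_\ell$. By \eqref{eq:ville}, the vector $\bar\ba$ satisfies \eqref{eq:frac}. Its price is
\[
\sum_{\ell\in\cL}\delta_\ell\bar a_\ell\le\sum_{\ell\in\cL}\theta_\ell\delta_\ell\ind{z'_\ell\ne z_\ell}+D+Mt^*.
\]
By \eqref{eq:price}, this has mean at most $\sum_{\ell\in\cL}\delta_\ell p_\ell+14M$. Lemma~\ref{lem:finish} therefore gives a $\bz''$ with $yF(\bz'')\le yF_\theta(\bz')$ and
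\[
\sum_\ell\delta_\ell\,\PP(z''_\ell\ne z_\ell)\le\bde^\top\bp+15M.
\]
With Lemmas~\ref{lem:num} and~\ref{lem:price}, we conclude that
\[
R_\phi(s')\le R_\phi(s)+\eta\,\bga^\top\bb+15\eta\,\bde^\top\bp\le(1+15\eta)R_\phi(s).
\]
Replacing $\eta$ by $\eta/15$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ind}}

Run Algorithm~\ref{alg} with $K=12\log(4/\tau)$ and with $\pi_\ell=\min\{1,w_\ell/(q_\ell\Lambda)\}$ in line~\ref{line:pi}. As before, the case $\sum_\ell q_\ell\le K$ is trivial, and otherwise the expected load is at most $K\eta^{-2}$.

Let $\bz^\circ$ arise from $\bz$ by erasing each feature independently with probability $p_\ell$. Any independent shift $\bz'$ can be coupled with $\bz^\circ$ so that every changed feature is erased. Under this coupling, $yF_\theta(\bz^\circ)\le yF_\theta(\bz')$. Obtain $\bz''$ from $\bz^\circ$ by further independent erasures, with indicators $I_\ell$ of mean $q_\ell$. Then $\bz''$ is an independent shift with rates $(1+\eta)\bp$, and the law of $(\bz^\circ,\bz'',y)$ does not depend on $\theta$. The calculation in the proof of Lemma~\ref{lem:margin} gives
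\[
yF(\bz'')-yF_\theta(\bz^\circ)\le-\frac{K\Lambda}2+\sum_\ell\zeta_\ell\big(c_\ell(\bz^\circ)-\tfrac12\big)+\sum_\ell u_\ell c_\ell(\bz^\circ)(q_\ell-I_\ell).
\]
Given $(\bz^\circ,y)$, the summands are independent, centered, and bounded by $\Lambda$. Their total variance is at most $5K\Lambda^2/4$. By Bernstein's inequality, the right side is positive with probability at most $e^{-K/12}=\tau/4$. Markov's inequality yields a $\theta$ with failure probability at most $\tau$ and load at most $4K\eta^{-2}$. \qed

\subsection{Proof of Corollary \ref{cor:auc}}

By Theorem~\ref{thm:main}(b) with $\eta=\tau/6$, restricting to linear scores on at most $T$ features increases either optimum by at most $\tau/2$. Consider a score that uses a set $J$ of at most $T$ features. Both criteria depend only on the law of $(\bz_J,y)$ and on the weak ordering of $0$ and the at most $k^T$ values of the score.

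Suppose two laws of $(\bz_J,y)$ are at total variation distance at most $\nu\le p_0/2$. A transition kernel that meets the budgets under one law has rates at most $p_\ell+\nu$ under the other. It meets the budgets there too if it is applied only with probability $p_0/(p_0+\nu)$. The two shifted laws then differ by at most $\nu+\nu/p_0$, and their class-conditional laws differ by $O(\nu/p_0^2)$. The same bound follows for the two worst-case criteria.

Take $\nu$ to be a small multiple of $p_0^2\tau$. By Hoeffding's inequality and a union bound, $O(\log m)$ samples estimate the laws for all $J$ to within $\nu$ with probability $0.9$. For each $J$, enumerate the boundedly many weak orderings, and use linear programming to find a linear score for each realizable one. Evaluate it by searching over kernels whose off-diagonal entries lie on a fine grid. Rounding these entries down preserves the budgets and changes the shifted law by at most $k^T$ times the mesh, so a grid of bounded size suffices. Return the best score found. \qed

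\subsection{Proof of Theorem \ref{thm:lb}}

Let $y$ be uniform and let $z_\ell=yu_\ell$. Here the signs $u_\ell\in\{-1,+1\}$ are independent of each other and of $y$, with means $\mu_\ell=8p_\ell\le1/2$.

\textbf{Upper bound.} For $s=\sum_\ell p_\ell z_\ell/(8S)$, the margin has mean $1$ and variance at most $1/(64S)$. The unshifted hinge loss is thus $\frac12\E|1-ys|\le1/(16\sqrt S)$. A shift adds at most $\sum_\ell2p_\ell^2/(8S)=1/4$.

\textbf{Lower bound.} Enlarge the set of features used by $g$, if necessary, to a set $J$ with
\[
1\le S_J:=\sum_{\ell\in J}p_\ell^2\le U(g)+2.
\]
We will make $\bz_J$ uninformative on a subpopulation, favoring individuals whose evidence is weak.

Let $\vartheta_\ell=\operatorname{artanh}\mu_\ell\in[\mu_\ell,1.1\mu_\ell]$, $X=\sum_{\ell\in J}\vartheta_\ell(u_\ell-\mu_\ell)$, and $\sigma^2=\sum_{\ell\in J}\vartheta_\ell^2$. Then $8\le\sigma\le9\sqrt{S_J}$ and $\E X^2\le\sigma^2$. The law of $\bu_J$ has density proportional to $e^X$ with respect to the uniform measure. Let $h$ be $1-X/(8\sigma)$ clipped to $[1/2,3/2]$, and let $\nu$ be the law of $\bu_J$ reweighted by $h/\E h$.

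For $\ell\in J$, let $h_\ell^\pm$ denote $h$ with $u_\ell$ set to $\pm1$. Then
\[
\operatorname{Cov}(h,u_\ell)=\tfrac12(1-\mu_\ell^2)\,\E[h_\ell^+-h_\ell^-].
\]
The difference $h_\ell^+-h_\ell^-$ is never positive. On the event $|X|\le2\sigma$, which has probability at least $3/4$, neither value is clipped and the difference equals $-\vartheta_\ell/(4\sigma)$. Hence $\operatorname{Cov}(h,u_\ell)\le-9\mu_\ell/(128\sigma)$. Since $\E h\le3/2$,
\[
\E_\nu u_\ell\le(1-\kappa)\mu_\ell,\qquad\text{where }\kappa=\frac3{64\sigma}.
\]

The density of $\nu$ is proportional to $he^X$, which is increasing in $X$ and therefore in every $u_\ell$. Increasing functions are positively correlated under a product measure \citep{harris}, so $\nu$ stochastically dominates the uniform measure. By the theorem of \citet{strassen}, there is a coupling of $\bu_J\sim\nu$ with a uniform $\bu'_J$ such that $\bu'_J\le\bu_J$ coordinatewise. It changes coordinate $\ell$ with probability $\frac12\E_\nu u_\ell\le4(1-\kappa)p_\ell$.

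Put $a=1/(4(1-\kappa))\le1/3$. Select each individual with probability $ah/\E h\le1$, apply the coupling to those selected, and set $\bz'_J=y\bu'_J$ for them. The selected mass is $a$, so feature $\ell$ changes with probability at most $p_\ell$. Among selected individuals, $y$ is uniform and independent of $\bz'_J$. Since $\phi(t)+\phi(-t)\ge2$, their average loss is at least $1$. Therefore
\[
R_\phi(g)\ge a\ge\frac{1+\kappa}4\ge\frac14+\frac1{768\sqrt{S_J}}.
\]
For the last claim, $S\ge\eta^{-2}$ implies $(1+\eta)R_\phi(s)\le1/4+3\eta/8$. \qed

\subsection{Proof of Theorem \ref{thm:nl}}

\textbf{Upper bound.} Take prices $\bde$ for $g$ from Lemma~\ref{lem:price}. Put $q_\ell=\eta p_\ell$, $M=\eta\,\bde^\top\bp$, and $A=8\log(2N)$. Sample $\theta$ with $\pi_\ell=\min\{1,A\delta_\ell/(q_\ell M)\}$, taking $\pi_\ell=\theta_\ell=0$ when $\delta_\ell=0$. Light features again are those with $\pi_\ell<1$. Let $d$ and $d'$ be the Hamming distances with weights $\delta_\ell$ and $\theta_\ell\delta_\ell$, and let $d_\cL$ and $d'_\cL$ be their restrictions to light features.

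The variables $(\theta_\ell-1)\delta_\ell$ are bounded by $M/A$ and have total variance at most $M^2/A$. The expected load is at most $A\eta^{-2}$. By the inequalities of Bernstein and Markov, some $\theta$ has load at most $4A\eta^{-2}$ and satisfies
\[
\sum_\ell\theta_\ell\delta_\ell p_\ell\le\bde^\top\bp+M,\qquad d_\cL(\bz^i,\bz^k)\le d'_\cL(\bz^i,\bz^k)+M\quad\forall i,k\in[N].
\]

For $\bz\in\cC$, let $\mathcal B_i(\bz)=\{\bu\in\cC:d(\bz^i,\bu)\le d'(\bz^i,\bz)+2M\}$. We claim that any two sets $\mathcal B_i(\bz)$ and $\mathcal B_k(\bz)$ intersect. Let $\bu$ agree with $\bz$ outside $\cL$. On $\cL$, walk from $\bz^i$ to $\bz^k$ one coordinate at a time, and stop at the last point with
\[
d_\cL(\bz^i,\bu)\le d'_\cL(\bz^i,\bz)+2M.
\]
Each step has length at most $M$, and the whole walk has length at most $d'_\cL(\bz^i,\bz)+d'_\cL(\bz^k,\bz)+M$. Hence $d_\cL(\bz^k,\bu)\le d'_\cL(\bz^k,\bz)$, and $\bu$ lies in both sets.

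Define
\[
g'(\bz)=\max_{i:\,y^i=1}\ \min_{\bu\in\mathcal B_i(\bz)}g(\bu).
\]
This score uses only retained features. For every $i$, some $\bu\in\mathcal B_i(\bz)$ has $y^ig(\bu)\le y^ig'(\bz)$. For positive $y^i$ this holds by definition, and for negative $y^i$ it follows from the intersection property. Every shift against $g'$ is thus matched by a shift against $g$ whose expected price is at most $\bde^\top\bp+3M$. Lemma~\ref{lem:price} gives $R_\phi(g')\le(1+3\eta)R_\phi(g)$, and we replace $\eta$ by $\eta/3$.

\textbf{Lower bound.} Let $m$ be large and even, and let every $p_\ell$ equal $1/100$. A Hamming ball of radius $m/10$ in $\{0,1\}^m$ has at most $2^{0.47m}$ points. By the Gilbert--Varshamov bound, there is a linear code $\mathcal V$ of dimension $m/2$ whose dual has minimum distance more than $m/10$. By counting, some coset of $\mathcal V$ is at distance more than $m/10$ from $\mathcal V$.

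Take balanced labels, with positives uniform on $\mathcal V$ and negatives uniform on this coset, so that $N=2^{m/2+1}$. The score $g(\bz)=1-20\operatorname{dist}(\bz,\mathcal V)/m$ has zero hinge loss on the data and is $20/m$-Lipschitz. Its worst-case hinge loss is therefore at most $1/5$. Any set of at most $m/10$ coordinates is uniformly distributed in both classes, so a score that uses only these has hinge loss at least $1$. A score within a factor $2$ of $g$ must then have load more than $10^{-5}m=\Omega(\log N)$. \qed

\end{document}
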